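# Which Dependences Can a Wasserstein-Lipschitz Confounder Explain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which laws of $(X,Y)$ can result from binning a variable $Z$ given which $X$ and $Y$ are independent, when the conditional laws are Lipschitz for the distance $W_p$. For every $p\in[1,\infty)$ and all dimensions we find the critical smoothness $s_*$. Above it, every positive density arises exactly, with $Z$ uniform. Below it, some positive densities arise for no Lipschitz constant and no compactly supported law of $Z$. In the latter regime we also find the sharp exponent at which the approximation error decays as the Lipschitz constant grows.

---

Let $X$, $Y$ and $Z$ be random vectors of dimensions $d_X$, $d_Y$ and $d_Z$. Warren [War21] tests the hypothesis $X\perp\!\!\!\perp Y\mid Z$ by cutting the range of $Z$ into bins, under the assumption that the conditional laws are $W_p$-Lipschitz in $z$. Under the null, the law seen in a bin $V$ is
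$$\mathcal L_{(X,Y)|Z\in V}=\int \mathcal L_{X|Z=z}\otimes\mathcal L_{Y|Z=z}\;d\mathcal L_{Z|Z\in V}(z).$$
By [War21, Corollary 9], its distance from a product is at most a multiple of the Lipschitz constant times $\operatorname{diam}V$. This says nothing when the Lipschitz constant is large or unknown, and the estimator of that constant in [War21, Section 3] itself sees only the binned laws. We therefore ask the converse question. *Which laws are of the displayed form? Does Lipschitz continuity with an unspecified constant restrict them at all?*

We answer this for positive $C^s$ densities on a cube. When $d_X=d_Y=d$, the critical smoothness is
$$s_*=(1+\gamma)\Big(\frac d{d_Z}-1\Big)_+,\qquad \gamma:=\min\Big\{p,\ 1+d_Z\Big(1-\frac1p\Big),\ 1+\frac{d_Z}2\Big\}.$$
If $s>s_*$, every such density is exactly a binned null law. If $s<s_*$, some are not, and the worst-case $W_p$ distance to the binned null laws with Lipschitz constant $L$ is
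$$L^{-(1+\gamma)(s+1)/(s_*-s)+o(1)}.$$
Theorem 8 covers unequal dimensions as well. In particular $s_*>0$ exactly when $d_Z<\max\{d_X,d_Y\}$. In that case certain dependences rule out every Lipschitz confounder of dimension $d_Z$, even an unobserved one.

Section 1 sets up the problem. Section 2 shows that the binned null laws have small metric entropy. Section 3 gives the matching construction, with one mechanism for each term in $\gamma$. Section 4 combines the two and draws consequences for testing.

As for earlier work, Shah and Peters [SP20] and Neykov, Balakrishnan and Wasserman [NBW21] approximate dependent laws of $(X,Y,Z)$ by conditionally independent ones on which no Lipschitz bound is imposed. Boeken et al. [BSGM26] show that conditional independence becomes weakly closed once a modulus of continuity is fixed. Testing rates at a fixed Lipschitz constant appear in [NBW21, NWKB23]. We borrow from those two papers the observation that binning error is a product of two increments.

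Exact representations as mixtures of products are the subject of exact common information. There, Li and El Gamal [LE16] use a countable latent variable with no continuity requirement, and Hanna et al. [HLDF23] compute a minimal latent dimension for Gaussian vectors. Rank constraints for finitely valued confounders are used in [SJPS13]. To our knowledge, neither the threshold nor the approximation exponent was known for any $p$. Our negative result follows the entropy-counting tradition of Vitushkin and Kolmogorov; see [KT59].

## 1. Binned null laws and the Wasserstein distance

Write $a=d_X$, $b=d_Y$, $k=d_Z$, and fix $p\in[1,\infty)$. We identify a density with its measure, so that $1$ denotes the uniform law on a unit cube.

**Definition 1.** The class $\mathcal B(L)$ of *binned null laws* consists of the measures
$$\mu=\int\alpha_z\otimes\beta_z\,d\pi(z).$$
Here $\pi$ is any probability measure on $[0,1]^k$, and $z\mapsto\alpha_z\in\mathcal P([0,1]^a)$ and $z\mapsto\beta_z\in\mathcal P([0,1]^b)$ are $L$-Lipschitz for $W_p$ on the support of $\pi$. The subclass $\mathcal B_u(L)$ is obtained by requiring that $\pi$ be uniform and that $\alpha_z=1$ and $\beta_z=1$ on the boundary of $[0,1]^k$.

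The map $z\mapsto\alpha_z\otimes\beta_z$ is then $2L$-Lipschitz, so all three assumptions of [War21] hold. A bin of side $h$ with Lipschitz constant $L'$ corresponds, by scaling, to $L=hL'$. Our negative results concern the larger class $\mathcal B$, and our positive results the smaller class $\mathcal B_u$.

For $s>0$, let $C^s$ be the Hölder space with $\lceil s\rceil-1$ derivatives, normed so that $\|1\|_{C^s}=1$. For $M>1$, let $\mathcal F_s(M)$ be the set of probability densities $f$ on $[0,1]^{a+b}$ with $\|f\|_{C^s}\le M$ and $f\ge1/M$.

We use two standard transport facts. Adding couplings shows that
$$W_p^p\Big(\sum_t w_t\mu_t,\sum_t w_t\mu_t'\Big)\le\sum_t w_tW_p^p(\mu_t,\mu_t')\tag{1}$$
whenever $w_t\ge0$ and $\mu_t,\mu_t'$ have equal mass. Next, let $\rho,\rho'\ge\varrho>0$ be densities of equal mass on a cube $I$ of side $r$. Then
$$W_p^p(\rho,\rho')\le C\varrho\,|I|\,\big(r\|\rho-\rho'\|_\infty/\varrho\big)^p.\tag{2}$$
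Indeed, let $D_t$ be the average of $\rho-\rho'$ over the first $t$ coordinates. Let $\Phi_t$ be the primitive of $D_{t-1}-D_t$ in coordinate $t$ which vanishes on the two corresponding faces. Then $\operatorname{div}\Phi=\rho-\rho'$ and $|\Phi|\le Cr\|\rho-\rho'\|_\infty$. The Benamou–Brenier inequality [San15, Chapter 5] bounds $W_p^p(\rho,\rho')$ by $\int_0^1\!\int_I|\Phi|^p((1-t)\rho+t\rho')^{1-p}\,dx\,dt$, which gives (2).

We now define the exponents. Put $\kappa=\min\{1/2,1-1/p\}$, so that $\gamma=\min\{p,1+k\kappa\}$. For real $i,j,\ell\ge0$, let
$$A=\gamma\Big(\frac{ai}k-i-\ell\Big)_++\Big(\frac{ai}k-j-\ell\Big)_+,\qquad B=\gamma\Big(\frac{bj}k-j-\ell\Big)_++\Big(\frac{bj}k-i-\ell\Big)_+,$$
and set
$$E(i,j,\ell)=\min\{A,B\},\qquad \Sigma(\ell)=\max_{i,j\in[0,1]}E(i,j,\ell),\qquad s_*=\Sigma(0).\tag{3}$$
The function $E$ is Lipschitz and homogeneous of degree one. It is nonincreasing in $\ell$, and strictly decreasing in $\ell$ wherever it is positive. Hence for $0<s<s_*$ there is a unique $\lambda(s)>0$ with $\Sigma(\lambda(s))=s$. Closed forms appear in Example 9.

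Informally, $2^{-E(i,j,\ell)}$ will be the largest amplitude at which a $2^\ell$-Lipschitz confounder can produce every pattern of scale $2^{-i}$ in $x$ and $2^{-j}$ in $y$.

When $i,j$ are integers and $L=2^\ell$, we write
$$r_1=2^{-i},\quad m_1=2^{ai},\quad r_2=2^{-j},\quad m_2=2^{bj},\quad h_t=m_t^{-1/k},$$
$$\theta_t=\min\{1,Lh_t/r_t\},\qquad\tau_1=\min\{1,Lh_2/r_1\},\qquad\tau_2=\min\{1,Lh_1/r_2\}.$$
Thus
$$2^{-E(i,j,\ell)}=\max\{\theta_1^\gamma\tau_2,\ \theta_2^\gamma\tau_1\}.\tag{4}$$
The letters $I$ and $J$ range over the dyadic cubes of side $r_1$ in $[0,1]^a$ and of side $r_2$ in $[0,1]^b$. Unless stated otherwise, $c$ and $C$ depend only on $a,b,k,p$. The integer $n\ge2$ is an upper bound for $i$ and $j$, and $x\lessapprox y$ means $x\le n^Cy$.

## 2. Obstructions via binning at two scales

Subdividing a bin writes a binned null law as a low-rank term plus an average of products of increments. An $\ell_1$ bound on these increments suffices for $p=1$. For $p>1$ we also need to show that, after half of the cubes are discarded, the increments are much smaller in $\ell_2$.

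In each of the dimensions $a$ and $b$, fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in the open unit cube. Let $\chi_I$ and $\chi_J$ be its rescaled copies.

**Lemma 2.** *Let $z\mapsto\alpha_z$ be $L$-Lipschitz on a compact set $\mathcal Z\subset[0,1]^k$, and put $w(z)=(\int\chi_I^p\,d\alpha_z)_I\in\mathbb R^{m_1}$. Then*
$$\|w(z)-w(z')\|_1\le C\min\{1,L|z-z'|/r_1\}.$$
*Moreover, there is a set $G$ of at least $m_1/2$ cubes such that, whenever $R\ge1$ and $|z-z'|\le Rh_1$,*
$$\|(w(z)-w(z'))|_G\|_2\lessapprox R\,\theta_1^\gamma.$$

*Proof.* We drop the subscript 1. Let $F(z)=(\|\chi_I\|_{L^p(\alpha_z)})_I$, so that $w_I=F_I^p$ and $\|F\|_p\le1$. For an optimal coupling $(X,X')$ of $\alpha_z$ and $\alpha_{z'}$,
$$\|F(z)-F(z')\|_p^p\le\mathbb E\sum_I|\chi_I(X)-\chi_I(X')|^p\le(CL|z-z'|/r)^p,\tag{5}$$
because at most two terms of the sum are nonzero. Also
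$$|w_I(z)-w_I(z')|\le p\,(F_I(z)+F_I(z'))^{p-1}|F_I(z)-F_I(z')|.\tag{6}$$
Hölder's inequality and $\|w\|_1\le1$ give the first claim. The second follows from it if $p=1$ or $\theta=1$. So assume that $p>1$ and $\theta=Lh/r<1$.

Let $q=\infty$ if $p\le2$, and $q=2p(p-1)/(p-2)$ otherwise. In both cases
$$\|x^{p-1}y\|_2\le\|x\|_q^{p-1}\|y\|_p\quad(x\ge0),\qquad (p-1)\Big(\frac1p-\frac1q\Big)=\kappa.$$
By (5) and (6), it suffices to find $G$ with
$$\sup_{z\in\mathcal Z}\|F(z)|_G\|_q^{p-1}\lessapprox\theta^{\gamma-1}.\tag{7}$$

Let $t_*=\lfloor\log_2(1/\theta)\rfloor\le Cn$. For $0\le t\le t_*$ we have $2^th\le r/L\le1$, so $\mathcal Z$ has a $2^th$-net $\mathcal Z_t$ with at most $C_1m2^{-kt}$ points. Given $z$, let $z_0$ be a nearest point of $\mathcal Z_0$. Let $z_{t+1}$ be a point of $\mathcal Z_{t+1}$ nearest to $z_t$, with ties broken by a fixed rule. Then
$$F(z)=(F(z)-F(z_0))+\sum_{t=0}^{t_*}\xi_t,$$
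where $\xi_t=F(z_t)-F(z_{t+1})$ for $t<t_*$, and $\xi_{t_*}=F(z_{t_*})$. The vector $\xi_t$ is determined by $z_t$, and $\|\xi_t\|_p\le C2^t\theta$.

For every $t$ and every possible $z_t$, discard the cubes indexing the $N_t$ entries of $\xi_t$ of largest modulus, where
$$N_t=\Big\lfloor\frac{2^{kt}}{2C_1(t_*+1)}\Big\rfloor.$$
At most $m/2$ cubes are discarded in all. Let $G$ consist of the others. Each surviving entry of $\xi_t$ has modulus at most $(N_t+1)^{-1/p}\|\xi_t\|_p$. Interpolating between $\ell_p$ and $\ell_\infty$, as in Stechkin's inequality, we get
$$\|\xi_t|_G\|_q^{p-1}\le(N_t+1)^{-\kappa}\|\xi_t\|_p^{p-1}\lessapprox2^{-k\kappa t}(2^t\theta)^{p-1}\le\max\{\theta^{p-1},\theta^{k\kappa}\}=\theta^{\gamma-1}.$$
The last inequality uses $1\le2^t\le1/\theta$. Finally $\|F(z)-F(z_0)\|_q\le C\theta$. Adding the $t_*+2$ terms proves (7). ∎

We recall two inequalities for the Gaussian width $\mathsf w(U)=\mathbb E\sup_{x\in U}\langle g,x\rangle$ of a bounded Euclidean set, where $g$ is standard Gaussian. Write $\operatorname{rad}U=\sup_{x\in U}\|x\|_2$. Chevet's inequality [Ver18, Section 8.7] states that
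$$\mathsf w(\{xy^{\mathsf T}:x\in U,\ y\in U'\})\le C\big(\mathsf w(U)\operatorname{rad}U'+\mathsf w(U')\operatorname{rad}U\big).$$
Sudakov's inequality [Ver18, Section 7.4] states that $U$ has a Euclidean $\varepsilon$-net with at most $\exp(C\mathsf w(U)^2/\varepsilon^2)$ points. We also use that the unit $\ell_1$ ball of $\mathbb R^m$ has width at most $\sqrt{2\log(2m)}$.

For a signed measure $\mu$, define the $m_1\times m_2$ matrix
$$T(\mu)=\Big(\int\chi_I^p(x)\chi_J^p(y)\,d\mu\Big)_{I,J}.$$
Matrix norms below are entrywise.

**Proposition 3.** *There is a constant $C_0$ with the following property. Suppose that $n\ge C_0$, that $\min\{m_1,m_2\}\ge n^2$, and that $\delta\ge n^{C_0}2^{-E(i,j,\ell)}$. Put $N=m_1m_2$. Let $T_0$ be a fixed matrix, and let $S$ have independent uniform $\pm1$ entries. Then with probability at least $1-e^{-N/64}$,*
$$\|T(\mu)-T_0-\delta S/N\|_1\ge\delta/50\qquad\text{for all }\mu\in\mathcal B(2^\ell).$$

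*Proof.* By symmetry assume $m_1\ge m_2$, so that $h_1\le h_2$. For $t=1,2$, let $\mathcal V_t$ be the finest partition of $[0,1]^k$ into congruent dyadic cubes with at most $m_t/n^2$ members. Its cubes have diameter $\lessapprox h_t$, and $\mathcal V_1$ refines $\mathcal V_2$.

Take $\mu\in\mathcal B(2^\ell)$ and $Z\sim\pi$. Apply Lemma 2 to both families, obtaining sets $G$ and $G'$. Let $u=(\int\chi_I^p\,d\alpha_Z)_I$ and $v=(\int\chi_J^p\,d\beta_Z)_J$, with the entries outside $G$ and $G'$ set to zero. Let $u_t,v_t$ be their conditional expectations given $\mathcal V_t$.

Split $u_1-u_2=u^\sharp+u^\flat$, where $u^\sharp$ keeps the $m_2$ entries of largest modulus. By orthogonality of martingale differences, $T(\mu)|_{G\times G'}=\mathbb E[uv^{\mathsf T}]=H+H'$, where
$$H=\mathbb E[u_2v_2^{\mathsf T}]+\mathbb E[u^\sharp(v_1-v_2)^{\mathsf T}],$$
$$H'=\mathbb E[u^\flat(v_1-v_2)^{\mathsf T}]+\mathbb E[(u-u_1)(v-v_1)^{\mathsf T}].$$

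We first count the possible $H$. Its first term is a sum of at most $m_2/n^2$ rank-one matrices. Its second is a sum of at most $m_1/n^2$ rank-one matrices, each with at most $m_2$ nonzero rows. So $H$ is specified by at most $4N/n^2$ numbers in $[-1,1]$ and $N/n^2$ row indices. Since $N\le2^{Cn}$ and $\delta\ge2^{-Cn}$, rounding these numbers to $O(n)$ binary digits changes $H$ by at most $\delta/50$ in $\ell_1$. There are at most $e^{CN/n}$ rounded matrices.

For $H'$, note that $u_1-u_2$ and $v_1-v_2$ are averages of increments over distances $\lessapprox h_2$. Likewise $u-u_1$ and $v-v_1$ are averages of increments over distances $\lessapprox h_1\le h_2$. Also $\|u^\flat\|_2\le m_2^{-1/2}\|u_1-u_2\|_1$. Lemma 2 therefore gives these bounds, up to factors $n^C$:

| | $u^\flat$ | $v_1-v_2$ | $u-u_1$ | $v-v_1$ |
|---|---|---|---|---|
| $\ell_1$ norm | $\tau_1$ | $\theta_2$ | $\tau_1$ | $\tau_2$ |
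| $\ell_2$ norm | $\tau_1m_2^{-1/2}$ | $\theta_2^\gamma$ | $\theta_1^\gamma$ | $\theta_2^\gamma$ |

Thus $H'$ lies in a set $\mathcal K$ which does not depend on $\mu$, namely the sum of the convex hulls of the two corresponding sets of rank-one matrices. Since $h_2\le\theta_2\le1$ and $\gamma-1\le k/2$, we have $m_2^{-1/2}=h_2^{k/2}\le\theta_2^{\gamma-1}$. Chevet's inequality and (4) now give
$$\mathsf w(\mathcal K)\lessapprox\tau_1\theta_2^\gamma+\tau_1\theta_2m_2^{-1/2}+\tau_2\theta_1^\gamma\le3\cdot2^{-E(i,j,\ell)}.$$
For $C_0$ large, $\mathsf w(\mathcal K)\le\delta/n$. By Sudakov's inequality, $\mathcal K$ has a Euclidean $\delta/(50\sqrt N)$-net with at most $e^{CN/n}$ points. This is a $\delta/50$-net in $\ell_1$.

There are at most $2^{m_1+m_2}\le e^{CN/n}$ pairs $(G,G')$. Altogether we obtain a fixed list of at most $e^{CN/n}$ triples $(G,G',D)$ with $|G||G'|\ge N/4$, such that every $\mu\in\mathcal B(2^\ell)$ satisfies $\|(T(\mu)-D)|_{G\times G'}\|_1\le2\delta/50$ for one of them.

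If the conclusion fails, then for some listed triple
$$\|(\delta S/N-(D-T_0))|_{G\times G'}\|_1\le\delta/16.$$
Each entry at which $S$ differs from the sign of $D-T_0$ contributes at least $\delta/N$ to this norm (take the sign of $0$ to be $+1$). So $S$ differs from a fixed sign pattern on at most a quarter of $G\times G'$. By Hoeffding's inequality, this has probability at most $e^{-|G||G'|/8}\le e^{-N/32}$. A union bound finishes the proof when $C_0$ is large. ∎

## 3. Construction of the confounder

The plan is to concentrate some of the mass of $X$ on a few small cubes, and to move it as $z$ varies so that every cube is visited. While the mass rests, we perturb the laws of $X$ and $Y$ in step, which creates a prescribed covariance. The motion is supplied by the next lemma, proved in Appendix A.

**Lemma 4.** *Let $0\le\nu\le n$ be an integer, and put $D_\nu=\max\{1,2^{\nu(a/k-1)}\}$. There are probability densities $\rho_z$ on $[0,1]^a$, for $z\in[0,1]^k$, with the following properties.*

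1. *The map $z\mapsto\rho_z$ has Lipschitz constant $\lessapprox D_\nu$, and $\rho_z=1$ on the boundary of $[0,1]^k$.*
2. *To each dyadic cube $U\subset[0,1]^a$ of side $2^{-\nu}$ corresponds a cube $Q_U\subset(0,1)^k$ on which $\rho_z$ is the uniform law on $U$. The $Q_U$ are disjoint and have a common side, which is at least $c2^{-a\nu/k}$.*
3. *$\|\int\rho_z\,dz\|_\infty\lessapprox1$.*

By a *block* of scales $(i,j)$ we mean a function
$$g=\sum_{I,J}c_{IJ}\,\phi_I\otimes\psi_J,$$
where $\phi_I$ and $\psi_J$ are bounded by 1, have integral zero, and vanish outside $I$ and $J$ respectively.

**Proposition 5.** *There is a number $\Gamma\gtrapprox2^{-E(i,j,\ell)}$ such that, for every block $g$ with $|c_{IJ}|\le1$, there are families of probability densities $\alpha_z,\beta_z$ satisfying*
$$\int_{[0,1]^k}(\alpha_z-1)\otimes(\beta_z-1)\,dz=\Gamma g.$$
*Both families have Lipschitz constant $\lessapprox L=2^\ell$ and equal $1$ on the boundary. Their averages $\bar\alpha=\int\alpha_z\,dz$ and $\bar\beta=\int\beta_z\,dz$ have sup norm $\lessapprox1$.*

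*Proof.* By (4) and symmetry, it suffices to achieve $\Gamma\gtrapprox\theta_1^\gamma\tau_2$. Write $r,m,h,\theta$ for $r_1,m_1,h_1,\theta_1$.

We choose a level $\nu\le i$, a moving mass $w\in(0,1]$, and a number $K'\in\{1,K\}$, where $K=2^{a(i-\nu)}$.

- **(a)** If $\gamma=p$ or $\theta=1$, take $\nu=i$ and $w=\theta^p$. Then $K=K'=1$.
- **(b)** Otherwise, if $p\le2$, take $\nu=\lfloor k(i+\ell)/a\rfloor$, $w=1$ and $K'=1$. Here $\gamma=1+k(1-1/p)<p$, which forces $k<p$.
- **(c)** In the remaining case, take $\nu$ and $w$ as in (b), and $K'=K$. Here $\gamma=1+k/2$.

In (b) and (c), the inequality $\theta<1$ implies $a>k$, $\nu<i$ and $\theta^{-k}\le K\le2^a\theta^{-k}$.

Take $\rho_z$ from Lemma 4, and define the *carrier*
$$\sigma_z(x)=1-w+w\,\rho_z(2^{i-\nu}x\bmod1).$$
By (1), its Lipschitz constant is $\lessapprox w^{1/p}2^{\nu-i}D_\nu$. This quantity is $\theta\max\{1,r/h\}\le L$ in case (a), and $r2^{a\nu/k}\le L$ in the other cases.

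The $m$ cubes $I$ fall into $m/K$ groups of $K$ periodic translates. To each group corresponds a cube $Q_U$. On $Q_U$ the carrier does not depend on $z$, and it has density at least $\varrho:=wm/K$ on every member of the group.

In each $Q_U$ choose $K$ subcubes $q$ with disjoint interiors, all of one common side $\ge ch$. Fix a nonzero Lipschitz function on the unit cube which is bounded by 1, has integral zero, and vanishes on the boundary. Let $\zeta_q$ be its rescaled copy on $q$. Then $\operatorname{Lip}\zeta_q\le C/h$ and $\int\zeta_q^2\ge c/m$.

For each group we need a $K\times K$ matrix $O=(O_{qI})$ with entries in $\{0,\pm1\}$ and $K'$ nonzero entries per row, such that
$$O^{\mathsf T}O=K'\,\mathrm{Id},\qquad\max_{q,J}\Big|\sum_IO_{qI}c_{IJ}\Big|\le C\sqrt{nK'}.\tag{8}$$
If $K'=1$, take the identity. Otherwise take a Hadamard matrix, which exists because $K$ is a power of two, and multiply its columns by random signs, as in [AC09]. Hoeffding's inequality and a union bound over the at most $2^{Cn}$ pairs $(q,J)$ show that some choice of signs satisfies (8).

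Set
$$\varepsilon=c\,\theta\,(wK'/K)^{-1/p},\qquad\varepsilon'=c\,\tau_2/\sqrt{nK'}.$$
In the three cases, $\varepsilon/c$ is of order $1$, $\theta^{1-k/p}$ and $\theta$ respectively. So $\varepsilon\le1/2$ if $c$ is small. For $z\in q$, define
$$\alpha_z=\sigma_z+\varrho\varepsilon\,\zeta_q(z)\sum_IO_{qI}\phi_I,\qquad\beta_z=1+\varepsilon'\zeta_q(z)\sum_{I,J}O_{qI}c_{IJ}\psi_J,$$
where $I$ runs over the group of $q$. For all other $z$, let $\alpha_z=\sigma_z$ and $\beta_z=1$. For small $c$ these are probability densities, with $\alpha_z\ge\varrho/2$ on the perturbed cubes and $\beta_z\ge1/2$ everywhere.

For $z,z'\in q$, apply (1) and (2) to the $K'$ perturbed cubes, noting that $K'\varrho|I|=wK'/K$. This gives
$$W_p(\alpha_z,\alpha_{z'})\le C(wK'/K)^{1/p}\,\varepsilon\,\frac rh|z-z'|\le CL|z-z'|.$$
In the same way, (8) gives
$$W_p(\beta_z,\beta_{z'})\le C\tau_2\frac{r_2}h|z-z'|\le CL|z-z'|.$$
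Cutting a segment where it crosses the boundaries of the subcubes yields the global Lipschitz bounds.

Because $\int\zeta_q=0$, we have $\bar\beta=1$ and $\bar\alpha=\int\sigma_z\,dz\lessapprox1$. Because $\sigma_z$ is constant on each $q$, it contributes nothing to $\int(\alpha_z-1)\otimes(\beta_z-1)\,dz$. By (8), this integral equals $\Gamma g$, where
$$\Gamma=\varrho\varepsilon\varepsilon'K'\int\zeta_q^2\ \gtrapprox\ \tau_2\,\frac{w\varepsilon\sqrt{K'}}K.$$
In the three cases, the last fraction is of order $\theta^p$, $\theta^{1+k(1-1/p)}$ and $\theta^{1+k/2}$ respectively. In each case this is $\theta^\gamma$. ∎

Proposition 5 handles small perturbations. The next lemma reduces the problem to these.

**Lemma 6.** *Let $0<s'<s$ and $M>1$. There is a cube $V_*\subset(0,1)^k$, depending only on $M$ and $k$, with the following property. For every $\eta>0$ there is $L_0$ such that each $f\in\mathcal F_s(M)$ is within $\eta$, in $C^{s'}$, of some $f^0\in\mathcal B_u(L_0)$ whose two families equal $1$ on $V_*$.*

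*Proof.* Since $\mathcal F_s(M)$ is totally bounded in $C^{s'}$, it suffices to treat a single $f$. Put $w_0=1/(2M)$, and extend $f-w_0$ to a nonnegative compactly supported $C^s$ function. Convolve it with a narrow isotropic Gaussian, replace the convolution by a Riemann sum, and normalize. This approximates $f$ in $C^{s'}$ by a finite mixture
$$w_0+\sum_{t\ge1}w_t\,\alpha^t\otimes\beta^t$$
of products of smooth, strictly positive probability densities.

Consider a path indexed by $[0,1]$ which rests at each $(\alpha^t,\beta^t)$ for time $w_t$, and at $(1,1)$ during $[1-w_0,1]$. Replace a short interval before each jump by linear interpolation in both factors. The path is now Lipschitz by (2), and the average of its products has changed arbitrarily little in $C^{s'}$.

Compose the path with $z\mapsto\|2z-(1,\dots,1)\|_\infty^k$. This map is Lipschitz, sends the uniform law to the uniform law, and equals 1 on the boundary. Take for $V_*$ any cube on which it exceeds $1-w_0$. ∎

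**Proposition 7.** *Let $0\le s''<s'<s$ and $M>1$. There is a constant $C'$ with the following property. Suppose that $\ell\ge0$ and $n_*\in\{1,2,\dots,\infty\}$ satisfy*
$$E(i,j,\ell)\le s''\max\{i,j\}\qquad\text{for all integers }0\le i,j<n_*.\tag{9}$$
*Then for each $f\in\mathcal F_s(M)$ there is $\mu\in\mathcal B_u(C'2^\ell)$ with*
$$TV(f,\mu)\le C'2^{-s'n_*},\qquad W_p(f,\mu)\le C'2^{-(s'+1)n_*}.$$
*In particular, $\mu=f$ if $n_*=\infty$.*

*Proof.* Constants may now also depend on $s,s',s'',M$, but not on $\ell$ or $n_*$. Take $f^0$ from Lemma 6, with $\eta$ to be chosen last. Then $F=f-f^0$ has integral zero and $\|F\|_{C^{s'}}\le\eta$.

We expand $F$ in Alpert's piecewise polynomial wavelets [Alp93]. In either variable, let $P_0$ be the projection onto constants. For $i\ge1$, let $P_i$ be the orthogonal projection onto functions which are polynomials of degree at most $\lceil s'\rceil$ on each dyadic cube of side $2^{-i}$.

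The range of $\Delta_i=P_{i+1}-P_i$ has an orthogonal basis with boundedly many functions supported in each such cube. These are rescaled copies of finitely many fixed bounded functions. They have integral zero, and for $i\ge1$ they annihilate polynomials of degree at most $\lceil s'\rceil$.

Call $n=\max\{i,j\}+2$ the *level* of $(i,j)$. By Taylor's theorem, $(\Delta_i\otimes\Delta_j)F$ is a sum of boundedly many blocks with coefficients at most $C\eta2^{-s'n}$. Let $F_*=(P_{n_*}\otimes P_{n_*})F$, where $P_\infty$ is the identity, and let $F_X,F_Y$ be the marginals of $F$. Then
$$F_*=P_{n_*}F_X\otimes1+1\otimes P_{n_*}F_Y+\sum_{i,j<n_*}(\Delta_i\otimes\Delta_j)F,\qquad\|F-F_*\|_\infty\le C\eta2^{-s'n_*}.\tag{10}$$
We shall modify the families representing $f^0$ inside $V_*$, so as to add exactly $F_*$.

Reserve two disjoint cubes in $V_*$. On each, fix a Lipschitz function $\zeta$ with values in $[0,1]$ which vanishes on its boundary, both with the same integral $\eta_0>0$. There are at most $Cn$ blocks of level $n$, and $\sum_n n\cdot n^{-3}<\infty$. So in the rest of $V_*$ we can give each block its own cube $V$, of side $cn^{-3}$.

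On $V$, place the families of Proposition 5, rescaled in $z$ and diluted to
$$1+\varepsilon(\alpha_z-1),\qquad1+\varepsilon(\beta_z-1),\qquad\text{where }\varepsilon=\eta_0n^{-C_2}.$$
By (1), dilution multiplies the Lipschitz constants by at most $\varepsilon^{1/p}$. Choose $C_2$ so large that the new families are $2^\ell$-Lipschitz, and that $\varepsilon\|\bar\alpha-1\|_\infty$ and $\varepsilon\|\bar\beta-1\|_\infty$ are at most $\eta_0/4$. The modification on $V$ adds
$$|V|\big(\varepsilon^2\Gamma g+\varepsilon(\bar\alpha-1)\otimes1+\varepsilon\,1\otimes(\bar\beta-1)\big)$$
to the mixture. Take $g$ to be the desired block divided by $|V|\varepsilon^2\Gamma$. By (9), its coefficients are at most $C\eta\,n^C2^{-(s'-s'')n}$. For small $\eta$ this is at most 1 for all $n$, as Proposition 5 requires.

All these additions are summable in sup norm. By (10), what remains to be added has the form $b_1\otimes1+1\otimes b_2$, where $b_1,b_2$ have integral zero and
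$$\|b_t\|_\infty\le\eta_0/4+C\eta\le\eta_0/2.$$
Use the pair $(1+\zeta(z)b_1/\eta_0,\ 1)$ on the first reserved cube, and $(1,\ 1+\zeta(z)b_2/\eta_0)$ on the second. These are $C$-Lipschitz by (2).

Every modification equals $(1,1)$ on the boundary of its cube. To compare two points, split the segment between them where it exits the modified cube containing the first, and where it enters the one containing the second. This shows that the resulting families are $\max\{L_0,C,2^\ell\}$-Lipschitz. They represent $\mu=f^0+F_*$.

Finally, $f-\mu=F-F_*$, so (10) gives the total variation bound. For finite $n_*$, this difference has integral zero on each dyadic cube of side $2^{-n_*}$. For small $\eta$, both densities are at least $1/(2M)$. The $W_p$ bound then follows from (1) and (2). ∎

## 4. The critical smoothness and its consequences for testing

**Theorem 8.** *Let $d_X,d_Y,d_Z\ge1$, $p\in[1,\infty)$ and $M>1$, and let $s_*$ be given by (3).*

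1. *(Exact representation) If $s>s_*$, then $\mathcal F_s(M)\subset\mathcal B_u(L)$ for some finite $L$.*

2. *(Obstruction, with sharp rate) Let $0<s<s_*$ and $\lambda=\lambda(s)$. Then, as $L\to\infty$,*
$$\sup_{f\in\mathcal F_s(M)}W_p(f,\mathcal B_u(L))\le L^{-(s+1)/\lambda+o(1)}.$$
*Conversely, one fixed $f\in\mathcal F_s(M)$, with uniform marginals, satisfies*
$$W_p(f,\mathcal B(L))\ge W_1(f,\mathcal B(L))\ge L^{-(s+1)/\lambda-o(1)}.$$
*In particular, this $f$ belongs to no $\mathcal B(L)$. Both bounds also hold in total variation, with exponent $s/\lambda$ in place of $(s+1)/\lambda$.*

*Proof.* (1) By homogeneity, $E(i,j,0)\le s_*\max\{i,j\}$. Apply Proposition 7 with $\ell=0$, $n_*=\infty$ and $s''=s_*<s'<s$.

(2) For the upper bounds, fix $\lambda'>\lambda$. Put $s''=\Sigma(\lambda')<s$, and pick $s'\in(s'',s)$. If $\ell=\lambda'n_*$ and $t=\max\{i,j\}<n_*$, then
$$E(i,j,\ell)\le E(i,j,\lambda't)\le s''t.$$
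Apply Proposition 7 with the largest $n_*$ such that $C'2^{\lambda'n_*}\le L$. The errors are $O(L^{-s'/\lambda'})$ in total variation and $O(L^{-(s'+1)/\lambda'})$ in $W_p$. Now let $\lambda'\downarrow\lambda$, which forces $s'\to s$.

For the lower bounds, choose $(i_*,j_*)\in[0,1]^2$ with $E(i_*,j_*,\lambda)=s$. Both coordinates are positive, since $E$ vanishes when either is zero.

In each of the dimensions $a$ and $b$, fix a smooth $\omega$, compactly supported in the open unit cube, with $\int\omega=0$ and $\int\omega\chi^p=1$. For each $n\ge2$, use the scales $i=\lfloor i_*n\rfloor$ and $j=\lfloor j_*n\rfloor$, and write $T_n,N_n$ for the corresponding $T,N$. Define
$$g_n=\delta_n\sum_{I,J}S^{(n)}_{IJ}\,\omega_I\otimes\omega_J,\qquad\delta_n=c_0n^{-2}2^{-sn},\qquad f=1+\sum_{n\ge2}g_n,$$
where $\omega_I,\omega_J$ are rescaled copies of $\omega$ and all signs are independent and uniform.

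The summands of $g_n$ have disjoint supports, so $\|g_n\|_{C^s}\le C_sc_0n^{-2}$. Hence $f\in\mathcal F_s(M)$ for small $c_0$, and its marginals are uniform. Moreover,
$$T_n(f)=T_n(f-g_n)+\delta_nS^{(n)}/N_n,$$
and the first term is independent of $S^{(n)}$.

Fix a rational $\lambda'\in(0,\lambda)$. Then $E(i_*,j_*,\lambda')>s$, and $E(i,j,\lambda'n)\ge nE(i_*,j_*,\lambda')-C$. So for all large $n$, Proposition 3 applies with $\ell=\lambda'n$ and $\delta=\delta_n$, conditionally on the other signs. By the Borel–Cantelli lemma, almost surely, for every such $\lambda'$ and all large $n$,
$$\|T_n(\mu)-T_n(f)\|_1\ge\delta_n/50\qquad\text{for all }\mu\in\mathcal B(2^{\lambda'n}).$$

Fix such a realization of $f$. The left side equals $\int\Psi\,d(\mu-f)$ for a function $\Psi=\sum\pm\chi_I^p\otimes\chi_J^p$, which satisfies $|\Psi|\le1$ and $\operatorname{Lip}\Psi\le C2^n$. Therefore
$$TV(f,\mu)\ge c\delta_n,\qquad W_1(f,\mu)\ge c2^{-n}\delta_n.$$
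Take $n=\lceil(\log_2L)/\lambda'\rceil$, and let $\lambda'\uparrow\lambda$. ∎

**Example 9.** Let us evaluate (3).

Suppose first that $a=b=d$. Using $A$ when $i\le j$ and $B$ otherwise, we see that the maximum is attained at $i=j=1$. Hence
$$\Sigma(\ell)=(1+\gamma)(d/k-1-\ell)_+,\qquad\lambda(s)=\frac{s_*-s}{1+\gamma},$$
which gives the formulas of the introduction. For planar $X,Y$ and scalar $Z$, the threshold is $3-1/p$ when $p\le2$, and $5/2$ when $p\ge2$.

In general, assume $a\le b$. If $k\ge b$, one of $A,B$ always vanishes, so $s_*=0$. Every positive Hölder density is then a binned null law.

If $k<b$, put
$$P=a/k+\gamma(a/k-1)_+,\qquad Q=\gamma(b/k-1),\qquad R=Q+b/k.$$
At $\ell=0$ we have $A(i,1)\le A(1,1)\le B(1,1)$, so by homogeneity the maximum is attained on the side $i=1$. There $A=(P-j)_+$ decreases in $j$, while $B=\max\{Qj,Rj-1\}$ increases. Their crossing gives
$$s_*=\max\Big\{\frac{PQ}{Q+1},\ \frac{PR-1}{R+1}\Big\}.$$
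For scalar $X,Z$ and planar $Y$, this is $\gamma/(1+\gamma)$. It rises from $1/2$ at $p=1$ to $3/5$ for all $p\ge2$.

The theorem yields a dichotomy for tests which see $Z$ only through its bin.

**Corollary 10.**

1. *Let $s>s_*$, and let $L$ be as in Theorem 8(1). Partition $[0,1]^k$ into cubes of side $h$. Suppose that $Z$ is uniform and that every $\mathcal L_{(X,Y)|Z=z}$ lies in $\mathcal F_s(M)$. Then some conditionally independent triple, with $Z$ uniform and $(L/h)$-Lipschitz conditional marginals, has exactly the same law of $(X,Y,\text{bin of }Z)$. No procedure based on binned data can distinguish the two, at any sample size.*

2. *Let $0<s<s_*$, let $f$ be as in Theorem 8(2), and let $0<t<\lambda(s)/((s+1)(a+b))$. From $n$ independent observations of $(X,Y)$ alone, one can test $\mathcal B(n^t)$ against $f$ with both error probabilities tending to zero, uniformly over the null.*

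*Proof.* (1) The class $\mathcal F_s(M)$ is convex and compact in sup norm, so it contains each binned density. Represent each of these by Theorem 8(1), and rescale the representation to its bin. The representations agree on the boundaries of the bins, so together they form Lipschitz families.

(2) Let $\hat\mu_n$ be the empirical law, and put $\varepsilon_n=\frac12W_1(f,\mathcal B(n^t))$. Reject when $W_1(\hat\mu_n,\mathcal B(n^t))>\varepsilon_n$. Either kind of error forces $W_1(\hat\mu_n,\mathcal L_{(X,Y)})\ge\varepsilon_n$.

Since $s_*>0$, we have $a+b\ge3$. Hence $\mathbb EW_1(\hat\mu_n,\mathcal L_{(X,Y)})\le Cn^{-1/(a+b)}$ for every law on the cube [DSS13, Theorem 1]. This is $o(\varepsilon_n)$ by Theorem 8(2), and Markov's inequality concludes. ∎

## 5. Discussion

The threshold and the rate are the same whether the law of $Z$ is uniform or is chosen freely to fit the data. They do depend on $p$, but stop changing once $p\ge\max\{2,1+d_Z/2\}$. We leave three questions open.

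1. *The endpoint.* Propositions 3 and 5 match up to powers of the logarithm of the scale. These factors would have to be examined to decide the case $s=s_*$.

2. *The exact testing boundary.* Corollary 10 separates a regime in which the refutable Lipschitz constants stay bounded from one in which they grow polynomially with the sample size. We do not claim that its range of $t$ is optimal.

3. *More than two responses.* One can ask the same question for several variables which are mutually independent given $Z$. The matrix estimates of Section 2 would then have to be replaced by tensor estimates.

## Appendix A. Proof of Lemma 4

We use a finite version of Lebesgue's space-filling construction, and let the mass spread out while it travels between its resting places.

Label each $U$ by a string of $a\nu$ bits whose first $at$ bits identify its dyadic ancestor of side $2^{-t}$, for every $t\le\nu$. Pad the strings with zeros to length $k\nu'$, where $\nu'=\lceil a\nu/k\rceil$.

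Starting from $[1/3,2/3]^k$, perform $\nu'$ steps of a Cantor construction. Each step replaces a cube by its $2^k$ corner subcubes, with ratio $\frac12(1-\frac1{\nu'+2})$. The cubes of generation $t\le\nu'$ have side between $2^{-t}/9$ and $2^{-t}/3$. Reading the string of $U$ in groups of $k$ bits selects a cube $Q_U$ of the last generation. These cubes are disjoint and have the required size.

Let $x_U$ be the centre of $U$. If the strings of $U\ne U'$ share exactly $t$ initial bits, then $t<a\nu$, and
$$|x_U-x_{U'}|\le C2^{-t/a},\qquad\operatorname{dist}(Q_U,Q_{U'})\ge c2^{-t/k}/n.$$
So the map equal to $x_U$ on $Q_U$ is $D'$-Lipschitz, where $D'=CnD_\nu\ge3D_\nu$. By Kirszbraun's theorem, it extends to a $D'$-Lipschitz map $\varphi:[0,1]^k\to\mathbb R^a$. Put
$$R(z)=\min\Big\{1,\ 2^{-\nu-1}+D'\operatorname{dist}\Big(z,\bigcup_UQ_U\Big)\Big\}.$$
Let $\operatorname{fold}:\mathbb R^a\to[0,1]^a$ apply $x\mapsto\operatorname{dist}(x,2\mathbb Z)$ to each coordinate. It is 1-Lipschitz and fixes $[0,1]^a$ pointwise. With $\xi$ uniform on $[-1,1]^a$, define $\rho_z$ to be the law of
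$$\operatorname{fold}(\varphi(z)+R(z)\xi).$$

Coupling through the same $\xi$ shows that $z\mapsto\rho_z$ is $CD'$-Lipschitz. If $R(z)=1$, each coordinate is uniform over a full period before folding, so $\rho_z=1$. This is the case on the boundary, because $D'\ge3$. On $Q_U$ we have $\varphi=x_U$ and $R=2^{-\nu-1}$, so $\rho_z$ is uniform on $U$. This proves properties 1 and 2.

For property 3, fix $x$ and $t\in\{0,\dots,\nu\}$. Consider the set of $z$ for which
$$2^{-t-1}\le R(z)<2^{-t}\qquad\text{and}\qquad x\in\operatorname{supp}\rho_z.$$
For such $z$ we have $\rho_z\le C2^{at}$. If $Q_U$ is the cube nearest to $z$, then $|x-x_U|\le C2^{-t}$, and
$$\operatorname{dist}(z,Q_U)\le2^{-t}/D_\nu\le2^{-at/k}.$$

The first bound places $U$ in one of at most $C$ dyadic cubes of side $2^{-t}$. All the $U$ inside one such cube share their first $at$ bits, so their $Q_U$ lie in a single Cantor cube of side at most $C2^{-at/k}$. By the second bound, the set of $z$ under consideration has volume at most $C2^{-at}$. It therefore contributes at most $C$ to $\int\rho_z(x)\,dz$.

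The set where $R=1$ contributes at most 1. Summing over $t$ gives $\int\rho_z(x)\,dz\le C(\nu+1)$ for almost every $x$. ∎
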